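\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm,algorithmic,algorithm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{The Oracle Complexity of Convex Bi-objective Optimization,\\ Front by Front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
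We determine, for each Pareto front separately, how many evaluations of function values and subgradients are needed to approximately solve a convex problem with two objectives. The objectives need not be differentiable and are normalized to a fixed range on a known convex body in $\R^n$, $n\geq3$. If $N(\delta)$ is the size of a smallest $\delta$-solution, then the complexity at accuracy $\epsilon\leq2^{-12}$ is
\[
n\int_\epsilon^1N(\delta)\,\frac{d\delta}{\delta}
\]
up to absolute constant factors. One deterministic algorithm attains this bound for all fronts, without knowing the front. The lower bound is a worst case over the problems with the given front, and it holds for randomized algorithms that know the front in advance. For $q\geq2$ objectives and $n>q$ we show that the worst case over all fronts is $n\,(\Theta(1)/\epsilon)^{(q-1)/2}$, with no logarithmic factor. Only oracle calls are counted.

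\medskip\noindent
{\bf Keywords:} Vector optimization, convex programming, oracle complexity, cutting plane methods, geometric duality, lower bounds.

\medskip\noindent
{\bf MSC 2020 Classification:} 90C29, 90C25, 90C60, 68Q17
\end{abstract}

\section{Introduction}

Algorithms for convex vector optimization problems (CVOPs) usually work in the objective space and solve a sequence of scalar problems. L\"ohne, Rudloff and Ulus \cite{LRU} gave a primal and a dual algorithm of this kind, building on Benson's method \cite{benson}. They admit non-differentiable functions, compute finite $\epsilon$-solutions, and reduce the work per iteration from two convex programs to one. This leaves the question of how far the total work can be reduced.

For one objective the answer is classical. Minimizing a convex function with values in $[0,1]$ over a convex body in $\R^n$ takes $\Theta(n\log(1/\epsilon))$ evaluations of values and subgradients in the worst case \cite{levin,newman,NY}. With several objectives the cost must also depend on the Pareto front. Let $N(\epsilon)$ be the size of a smallest $\epsilon$-solution. Computing its points one at a time takes $O(nN(\epsilon)\log(1/\epsilon))$ evaluations, if the right scalar problems are known. The true cost could be larger, since these problems have to be found. It could also be smaller, since every evaluation carries information about all of them.

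Most complexity results for CVOPs count iterations or scalar problems. Worst case rates of order $\epsilon^{-(q-1)/2}$ for $q$ objectives are known for sandwich algorithms when $q=2$ \cite{rote} and for norm minimization algorithms \cite{AUU,alshahrani}; see \cite{GJL} for solution paths. Daskalakis, Diakonikolas and Yannakakis \cite{DDY} compare algorithms with $N(\epsilon)$ on each front. For $q=2$ they prove that the number of weighted sum problems solved by any algorithm exceeds $N(\epsilon)$ by a factor $\Omega(\log\log(1/\epsilon))$ on some front. Warm starts between scalar problems are used in software \cite{mocvxpy}. They have been analyzed for interior point methods \cite{fliege} and for smooth strongly convex objectives \cite{BDK}. The oracle lower bounds in \cite{sampaio} concern a single Pareto stationary point.

In this paper we count evaluations, and we find the exact order of the complexity for every front with two objectives. For normalized problems on a known convex body we
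\begin{enumerate}[(i)]
\setlength{\itemsep}{0mm}
\item give an algorithm for $q=2$ that needs $O(n\int_\epsilon^1N(\delta)\,d\delta/\delta)$ evaluations and no information on the front (Theorem~\ref{thm:up2});
\item prove for $q=2$, $n\geq3$, $\epsilon\leq2^{-12}$ and \emph{every} front, scaled as in Definition~\ref{def:adm}, that every randomized algorithm needs this many evaluations on some problem with that front, up to an absolute factor (Theorem~\ref{thm:low2});
\item show for $q\geq2$, $n>q$ and $\epsilon\leq2^{-12}$ that the worst case over all fronts lies between $n(\kappa/\epsilon)^{(q-1)/2}$ and $n(\kappa'/\epsilon)^{(q-1)/2}$, with absolute constants $\kappa,\kappa'>0$ (Theorems~\ref{thm:upq} and~\ref{thm:lowq}).
\end{enumerate}
Constraints that are given by an oracle add one term to the upper bounds, which does not depend on $\epsilon$.

By (i) and (ii), knowing a bi-objective front in advance saves at most a constant factor. The complexity is as if each halving of the error had to be paid with $n$ evaluations per point of a smallest solution at that error level. For $N\equiv1$ this is the scalar result. If $N$ grows like a power of $1/\delta$, then $O(n)$ evaluations per point suffice, however small $\epsilon$ is. Sums over scales of a similar form occur in global Lipschitz optimization \cite{BCG}. For $q\geq3$ we do not obtain a formula for each front.

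Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cvop} introduces the problem, the oracle and the scalarization we use. The algorithms are in Section~\ref{sec:alg} and the lower bounds in Section~\ref{sec:low}. Section~\ref{sec:ex} contains examples.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm and $|I|$ for the length of an interval $I$. A \emph{convex body} is a compact convex set with nonempty interior. Intervals are \emph{non-overlapping} if their interiors are disjoint. The symbols $\kappa_1,\kappa_2,\ldots$ denote positive absolute constants, which we do not optimize.

The ordering cone is $C=\R^q_+$ with $q\geq2$; see Section~\ref{sec:rem} for other cones. We set $c=(1,\ldots,1)^T$ and $\Delta=\{w\in C:c^Tw=1\}$. The orthogonal projection onto $c^\perp$ is denoted by $\Pi$.

We use Gr\"unbaum's inequality \cite{grunbaum}: if $K$ is a convex body and $H$ is a closed halfspace that does not contain the centroid of $K$ in its interior, then $\vol(K\cap H)\leq(1-1/e)\vol K$.

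\section{Convex Vector Optimization}\label{sec:cvop}

\subsection{Problem Setting and Solution Concepts}

We consider the problem
\begin{equation}\label{P}\tag{P}
\text{minimize }\Gamma(x)\text{ with respect to }\leq_C\text{ over }\X:=\{x\in X:g(x)\leq0\}.
\end{equation}

\begin{assumption}\label{ass}
The sets $X$ and $\X$ are convex bodies in $\R^n$. The components of $\Gamma$ and $g$ are finite and convex on an open convex set containing $X$. Moreover, $\Gamma(\X)\subseteq[0,1]^q$.
\end{assumption}

This is assumed throughout. An algorithm is given $X$ and $\epsilon\in(0,1]$. A \emph{call} of the oracle at $x\in X$ returns the value and one subgradient of each component of $\Gamma$ and $g$. The oracle chooses the subgradients. All other computations are free. We put $V:=\ln(\vol X/\vol\X)$, so $V=0$ if there is no constraint $g$.

The \emph{upper image} of \eqref{P} is the closed convex set $\Pp=\Gamma(\X)+C$. Its minimal elements form the \emph{Pareto front}, and each of the two determines the other. For $w\in\Delta$ and $y\in\R^q$ let
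\[
\phi(w):=\min_{y'\in\Pp}w^Ty',\qquad s(y,w):=w^Ty-\phi(w).
\]
Then $y\in\Pp$ if and only if $s(y,w)\geq0$ for all $w\in\Delta$.

\begin{definition}[\cite{LRU}]
A nonempty finite set $\bar\X\subseteq\X$ is an \emph{$\epsilon$-infimizer} if $\Pp+\epsilon c\subseteq\conv\Gamma(\bar\X)+C$. It is an \emph{$\epsilon$-solution} if, in addition, $\Gamma(\bar\X)$ lies in the Pareto front.
\end{definition}

By separation, $\bar\X$ is an $\epsilon$-infimizer if and only if
\begin{equation}\label{eq:inf}
\min_{x\in\bar\X}s(\Gamma(x),w)\leq\epsilon\qquad\text{for all }w\in\Delta.
\end{equation}
Finitely many calls do not produce exact minimizers in general, even for one objective. We therefore say that an algorithm \emph{solves \eqref{P} to accuracy $\epsilon$} if it returns an $\epsilon$-infimizer together with the objective values of its elements.

Let $N(\delta)$ be the smallest cardinality of a $\delta$-solution. It is finite \cite{LRU} and depends only on $\Pp$. We define
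\[
\E(\epsilon):=\sum_{j\geq0:\ 2^{-j}\geq\epsilon}N(2^{-j}).
\]
Note that $\E(\epsilon)\geq\max\{1,\log_2(1/\epsilon)\}$.

\subsection{Geometric Duality and a Scalarization}

The hypograph of $\phi$ is the lower image of the geometric dual problem in \cite{LRU}, and $s$ is the coupling function evaluated on the graph of $\phi$. We call $(y,w)\in\Pp\times\Delta$ a \emph{complementary pair} if $s(y,w)=0$. Two such pairs satisfy
\begin{equation}\label{eq:mono}
(\bar w-w)^T(y-\bar y)=s(y,\bar w)+s(\bar y,w)\geq0.
\end{equation}
For $\lambda>0$ and $v\in\R^q$ consider the convex program
\begin{equation}\label{S}\tag{S$(\lambda,v)$}
\min_{x\in\X}f(x),\qquad f(x):=\max_{\omega\in\Delta}\Big\{\omega^T(\Gamma(x)-v)-\frac\lambda2\norm{\omega}^2\Big\}.
\end{equation}
Let $\hat w(x)$ be the unique maximizer, and let $G:=f-\min_\X f$ be the \emph{error function}. One call yields $f(x)$ and a subgradient of $f$ at $x$. By Assumption~\ref{ass}, $0\leq G\leq1$ on $\X$.

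For $\lambda=0$ this is the scalarization of the primal algorithm in \cite{LRU}. For $v=-\lambda w$ and $\lambda\to\infty$ it becomes, up to a constant, the weighted sum of the dual algorithm. The quadratic term is the standard smoothing of a maximum \cite{nesterov}. Part (a) below is Minty's parametrization \cite{minty} of the complementary pairs.

\begin{proposition}\label{prop:scal}
Let $\lambda>0$ and $v\in\R^q$.
\begin{enumerate}[(a)]
\item There is a unique complementary pair $(y,w)$ with $\Pi(y-\lambda w)=\Pi v$, called \emph{the pair of} \eqref{S}. We have
\begin{equation}\label{eq:G}
G(x)=\max_{\omega\in\Delta}\Big\{\omega^T(\Gamma(x)-y)-\frac\lambda2\norm{\omega-w}^2\Big\}.
\end{equation}
\item For $x\in\X$ we have $s(\Gamma(x),w)+\frac\lambda2\norm{\hat w(x)-w}^2\leq G(x)$.
\item Let $(\bar y,\bar w)$ be a complementary pair and $D:=\norm{\Pi(v-\bar y+\lambda\bar w)}^2/\lambda$. Then, for $x\in\X$,
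\[
\lambda\norm{\bar w-w}^2+\norm{\Pi(y-\bar y)}^2/\lambda\leq D,\qquad s(\Gamma(x),\bar w)\leq G(x)+D/2.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $w$ maximize $\phi(\omega)-\omega^Tv-\frac\lambda2\norm{\omega}^2$ over $\Delta$. Since $\phi$ is concave, $\phi(\omega)-\phi(w)\leq(\omega-w)^T(v+\lambda w)$ on $\Delta$. Choose $y\in v+\lambda w+\R c$ with $w^Ty=\phi(w)$. Then $\omega^Ty\geq\phi(\omega)$ on $\Delta$, so $(y,w)$ is complementary. The right-hand side of \eqref{eq:G} differs from $f$ by a constant. It is nonnegative on $\X$ (take $\omega=w$), and it vanishes at any $x\in\X$ with $\Gamma(x)\leq y$. This proves \eqref{eq:G}.

The function of $\omega$ in \eqref{eq:G} is $\lambda$-strongly concave, has the maximizer $\hat w(x)$, and equals $s(\Gamma(x),w)$ at $w$. This gives (b).

For (c), we have $\Pi(v-\bar y+\lambda\bar w)=\Pi(y-\bar y)+\lambda(\bar w-w)$. Hence
\[
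D=\lambda\norm{\bar w-w}^2+2(\bar w-w)^T(y-\bar y)+\norm{\Pi(y-\bar y)}^2/\lambda .
\]
With \eqref{eq:mono} this gives the first inequality and the uniqueness in (a). Finally, \eqref{eq:G} and \eqref{eq:mono} yield
\[
s(\Gamma(x),\bar w)=\bar w^T(\Gamma(x)-y)+s(y,\bar w)\leq G(x)+\frac\lambda2\norm{\bar w-w}^2+(\bar w-w)^T(y-\bar y)\leq G(x)+\frac D2.\qedhere
\]
\end{proof}

Problems with nearby pairs can have optimal solutions that are far apart. Nevertheless their error functions are comparable.

\begin{proposition}\label{prop:comp}
Let \eqref{S} and {\rm (S$(\lambda',v')$)} have the pairs $(y,w)$, $(y',w')$ and the error functions $G$, $G'$. If $\lambda'\leq4\lambda$, $\lambda\norm{w-w'}^2\leq D$ and $\norm{\Pi(y-y')}^2/\lambda\leq D$, then $G\leq10G'+55D$ on $\X$.
\end{proposition}
\begin{proof}
Fix $x\in\X$ and $\omega\in\Delta$. Put $\ell(\cdot):=(\cdot)^T(\Gamma(x)-y)$ and $\omega':=w+(\omega-w)/10\in\Delta$. Since $\ell(w)\geq0$, we have $\ell(\omega)\leq10\ell(\omega')$. From \eqref{eq:G} for $G'$ and from $(w')^T(y'-y)\leq0$ we get
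\begin{align*}
\ell(\omega')&\leq G'(x)+2\lambda\norm{\omega'-w'}^2+(\omega'-w')^T\Pi(y'-y)\\
&\leq G'(x)+\tfrac52\lambda\norm{\omega'-w'}^2+\tfrac12D\ \leq\ G'(x)+5\lambda\norm{\omega'-w}^2+\tfrac{11}2D.
\end{align*}
Thus $\ell(\omega)-\frac\lambda2\norm{\omega-w}^2\leq10G'(x)+55D$. Now maximize over $\omega$.
\end{proof}

\subsection{Two Objectives}\label{sec:two}

For $q=2$ we use the coordinates $\tau(y)=(y_1-y_2)/2$, $\zeta(y)=(y_1+y_2)/2$ and $a(w)=w_2-w_1\in[-1,1]$. Then $w^Ty=\zeta-a\tau$, and $\Pp=\{\zeta\geq p(\tau)\}$ for a convex $1$-Lipschitz function $p:\R\to\R$. The Pareto front is the graph of $p$ over an interval $[\tau_-,\tau_+]\subseteq[-\frac12,\frac12]$. The slope of $p$ is $-1$ to the left of this interval and $1$ to its right. Complementary pairs correspond to the points of
\[
\Sigma:=\{(\tau,a):a\in\partial p(\tau)\}.
\]
This set is totally ordered by the componentwise order. For a compact interval $I$, let $\gap(I)$ be the largest vertical distance between $p$ and its chord over $I$.

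\begin{proposition}\label{prop:N}
Let $q=2$ and $\delta>0$.
\begin{enumerate}[(a)]
\item There are at most $N(\delta)$ non-overlapping intervals with gap greater than $\delta$.
\item The interval $[\tau_-,\tau_+]$ contains at least $N(\delta)-2$ non-overlapping intervals with gap $\delta$.
\item $N(\delta/2)\leq7N(\delta)$ and $\E(\epsilon/2)\leq8\E(\epsilon)$. For $\epsilon\leq\frac12$, the numbers $\E(\epsilon)$ and $\int_\epsilon^1N(\delta)\,d\delta/\delta$ agree up to absolute factors.
\end{enumerate}
\end{proposition}
\begin{proof}
A smallest $\delta$-solution gives a piecewise affine function $\bar p$ with $p\leq\bar p\leq p+\delta$ and at most $N(\delta)$ breakpoints. An interval on which $\bar p$ is affine has gap at most $\delta$. This proves (a).

Conversely, a subdivision of $[\tau_-,\tau_+]$ into $k$ intervals with gap at most $\delta$ gives a $\delta$-solution with $k+1$ points. If the intervals are chosen greedily from the left, all but the last have gap $\delta$. This proves (b).

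The breakpoints of $\bar p$ divide $[\tau_-,\tau_+]$ into at most $N(\delta)+1$ intervals. On each of them, the chord minus $p$ is concave with values in $[0,\delta]$. Cutting where this function first and last equals $\delta/2$ leaves at most three intervals, each with gap at most $\delta/2$. Hence $N(\delta/2)\leq3N(\delta)+4\leq7N(\delta)$. The rest of (c) follows because $N$ is nonincreasing.
\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{Solving a Sequence of Scalar Problems}

We solve the scalar problems by the center of gravity method \cite{levin,newman} and pass the localization set from each problem to the next, after enlarging it by a fixed factor.

Fix $\delta\in(0,1]$ and $\Lambda\geq1$. Algorithm~\ref{alg:solve} receives an objective $f$ and a convex body $K\subseteq X$. It keeps a list $\mathcal H$ of halfspaces containing $\X$, a list $\mathcal M$ of affine minorants of $f$, and the best value $b$ found at a feasible point. These data define the sets
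\[
K(\theta):=\{x\in K:\ x\in H\text{ for all }H\in\mathcal H,\ \ m(x)\leq b+\theta\text{ for all }m\in\mathcal M\}.
\]

\begin{algorithm}[ht]
\caption{Solve$(f,K)$}\label{alg:solve}
\begin{algorithmic}[1]
\STATE $\mathcal H\gets\emptyset$; $\mathcal M\gets\emptyset$; $b\gets\infty$;
\WHILE{$K(-\delta)\neq\emptyset$}
\STATE Call the oracle at the centroid $x$ of $K(0)$;
\IF{$x\notin\X$}
\STATE Add to $\mathcal H$ the linearization at $x$ of a violated constraint;
\ELSE
\STATE Add to $\mathcal M$ the linearization of $f$ at $x$; if $f(x)<b$, set $b\gets f(x)$, $\hat x\gets x$;
\ENDIF
\ENDWHILE
\RETURN $\hat x$ and $K^+:=X\cap\big(\hat x+2\Lambda(K(3\delta)-\hat x)\big)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:warm}
Let $f_1,\ldots,f_L$ be objectives of problems of the form \eqref{S}, possibly chosen adaptively, whose error functions satisfy
\begin{equation}\label{eq:chain}
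G_l\leq\Lambda(G_{l+1}+\delta)\quad\text{on }\X,\qquad 1\leq l<L.
\end{equation}
Let $K^1:=X$ and $(x^l,K^{l+1}):={\rm Solve}(f_l,K^l)$. Then $x^l\in\X$ and $G_l(x^l)\leq\delta$ for all $l$. The total number of calls is at most
\[
L+2.2\,\big(nL\ln(8\Lambda)+n\ln(1/\delta)+V\big).
\]
\end{proposition}
\begin{proof}
Let $\X_l(\theta):=\{x\in\X:G_l(x)\leq\theta\}$. Since $G_l\leq1$ is convex on $\X$, we have $\vol\X_l(3\delta)\geq\delta^n\vol\X$. We show by induction that $K^l\supseteq\X_l(3\delta)$. This is clear for $l=1$.

Consider run $l$. As $b\geq\min_\X f_l$, we have $K(3\delta)\supseteq\X_l(3\delta)$ at all times. If $x^\circ\in K(-\delta)$, then $x^\circ+\frac14(K(3\delta)-x^\circ)\subseteq K(0)$. So $K(0)$ is a convex body as long as the loop continues. A zero subgradient of $f_l$ ends the loop. Every other call cuts $K(0)$ by a halfspace that does not contain its centroid in the interior. If the loop continues after $i$ calls, Gr\"unbaum's inequality therefore gives
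\begin{equation}\label{eq:vol}
\delta^n\vol\X\leq\vol K(3\delta)\leq4^n\vol K(0)\leq4^n(1-1/e)^i\vol K^l.
\end{equation}
Hence the run ends after some number $i_l\geq1$ of calls.

A minimizer $x^*$ of $f_l$ lies in $K^l$ and in all $H\in\mathcal H$. At the end it does not lie in $K(-\delta)$. So $f_l(x^*)\geq m(x^*)>b-\delta$ for some $m\in\mathcal M$. Thus $x^l$ exists and $G_l(x^l)\leq\delta$.

If $x\in\X_{l+1}(3\delta)$, then $G_l(x)\leq4\Lambda\delta$ by \eqref{eq:chain}. By convexity, $x^l+(x-x^l)/(2\Lambda)$ lies in $\X_l(3\delta)\subseteq K(3\delta)$. Hence $x\in K^{l+1}$, which completes the induction.

The set $K(3\delta)$ only shrinks during a run. So \eqref{eq:vol} with $i=i_l-1$ yields
\[
\vol K^{l+1}\leq(8\Lambda)^n(1-1/e)^{i_l-1}\vol K^l.
\]
Multiply these inequalities, and use $K^{L+1}\supseteq\X_L(3\delta)$ and $-1/\ln(1-1/e)<2.2$.
\end{proof}

A single run can be long, but then it leaves a small localization set for the later ones. The proposition bounds only the sum.

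\subsection{Algorithm for Two Objectives}

By Proposition~\ref{prop:warm} it remains to cross the front in few steps. Algorithm~\ref{alg:walk} follows the curve $\Sigma$ with boxes of width $h$ and height $\eta/h$. It doubles $h$ where the front is flat and halves $h$ at a corner.

\begin{algorithm}[ht]
\caption{Approximation Algorithm for $q=2$}\label{alg:walk}
\begin{algorithmic}[1]
\STATE $\eta\gets$ the largest power of $2$ with $\eta\leq\epsilon$; $\delta\gets2^{-11}\eta$; $\Lambda\gets2^{20}$;
\STATE $K^1\gets X$; $(\hat\tau_0,\hat a_0)\gets(-\frac12,-1)$; $h_1\gets1$; $l\gets0$;
\REPEAT
\STATE $l\gets l+1$; $\lambda_l\gets2h_l^2/\eta$; $r_l\gets\hat\tau_{l-1}+\frac{\lambda_l}2\hat a_{l-1}+h_l$; $v^l\gets(r_l,-r_l)^T$;
\STATE $(x^l,K^{l+1})\gets{\rm Solve}(f_l,K^l)$, where $f_l$ is the objective of (S$(\lambda_l,v^l)$);
\STATE $\hat a_l\gets a(\hat w(x^l))$; $\hat\tau_l\gets r_l-\frac{\lambda_l}2\hat a_l$;
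\IF{$\hat\tau_l-\hat\tau_{l-1}\geq h_l/2$}
\STATE $h_{l+1}\gets2h_l$; \quad(up-step)
\ELSE
\STATE $h_{l+1}\gets h_l/2$; \quad(down-step)
\ENDIF
\UNTIL{$\hat\tau_l-h_l/32>1/2$}
\RETURN $\bar\X=\{x^1,\ldots,x^l\}$ and the values of $\Gamma$ on $\bar\X$.
\end{algorithmic}
\end{algorithm}

Let $(\tau_l,a_l)\in\Sigma$ be the pair of (S$(\lambda_l,v^l)$), so that $\tau_l+\frac{\lambda_l}2a_l=r_l$. Let $(\tau_0,a_0):=(-\frac12,-1)\in\Sigma$. The normalized increments are
\[
A_l:=(\tau_l-\tau_{l-1})/h_l,\qquad B_l:=(a_l-a_{l-1})h_l/\eta .
\]

\begin{proposition}\label{prop:steps}
Algorithm~\ref{alg:walk} satisfies \eqref{eq:chain}. In every step, $A_l,B_l\geq0$ and $A_l+B_l\leq\frac98$. An up-step has $A_l\geq\frac14$ and a down-step has $B_l\geq\frac14$. The algorithm stops after a finite number $L$ of steps, with $\tau_L>\frac12$. Moreover, $h_l\leq8$ for $l\leq L$ and $h_l\geq\eta/16$ for $l\leq L+1$.
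\end{proposition}
\begin{proof}
We use induction on $l$. If $G_l(x^l)\leq\delta$, then Proposition~\ref{prop:scal}(b) gives $h_l^2(\hat a_l-a_l)^2/(2\eta)\leq\delta$, that is,
\begin{equation}\label{eq:obs}
|\hat\tau_l-\tau_l|/h_l=|\hat a_l-a_l|\,h_l/\eta\leq1/32.
\end{equation}
For $l=0$ the estimates are exact. Suppose that \eqref{eq:obs} holds for $l-1$. As $h$ changes by a factor $2$, the definition of $r_l$ gives $\frac78\leq A_l+B_l\leq\frac98$. Since $\Sigma$ is totally ordered, $A_l,B_l\geq0$. For $l\geq2$, Proposition~\ref{prop:comp} applies to the problems $l-1$ and $l$ with $D=4(\frac98)^2\eta<6\eta$. It yields $G_{l-1}\leq10G_l+330\eta\leq\Lambda(G_l+\delta)$. Proposition~\ref{prop:warm} now shows $G_l(x^l)\leq\delta$, so \eqref{eq:obs} holds for $l$.

The number $(\hat\tau_l-\hat\tau_{l-1})/h_l$ differs from $A_l$ by at most $\frac3{32}$. So an up-step has $A_l\geq\frac{13}{32}$, and a down-step has $B_l\geq\frac78-\frac{19}{32}=\frac9{32}$.

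In a down-step, $\eta/(4h_l)\leq a_l-a_{l-1}\leq2$, whence $h_{l+1}\geq\eta/16$. If step $l$ is not the last, then $\tau_l\leq\frac12+h_l/16$. If it is also an up-step, then $\tau_l\geq-\frac12+h_l/4$. So $h_l\leq\frac{16}3$, and $h_{l+1}\leq8$ because $h_l$ is a power of $2$. Consequently each step raises $\tau$ by at least $\eta/64$ or $a$ by at least $\eta/32$, and both stay at most $1$ before the last step. Thus the algorithm stops, and $\tau_L>\frac12$ by \eqref{eq:obs}.
\end{proof}

The next proof shows where the sum over scales comes from. If $h$ drops by a factor $2^j$ and recovers, then the algorithm has passed a corner that is visible at accuracy about $2^j\eta$.

\begin{proposition}\label{prop:count}
$L\leq10\,\E(\eta/128)+4$.
\end{proposition}
\begin{proof}
The levels $k_l:=\log_2h_l$, $1\leq l\leq L+1$, form a walk with steps $\pm1$, with $k_1=0$ and $k_{L+1}\leq4$. It suffices to show that there are at most $5\E(\eta/128)$ down-steps.

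Call a down-step $l$ \emph{open} if the walk never returns to the level $k_l$. Open down-steps start at distinct levels between $\log_2\eta-3$ and $3$. So there are at most $\log_2(1/\eta)+7\leq\E(\eta/128)$ of them.

Any other down-step $l$ starts an \emph{excursion} $[l,l']$, where $l'>l$ is the first index with $k_{l'}=k_l$. Its \emph{top} is $k_l$. Its \emph{depth} is $j=k_l-\min_{l\leq i\leq l'}k_i$, and $1\leq j\leq\log_2(1/\eta)+7$. An excursion that starts in the interior of another one is contained in it and has smaller depth. Hence the excursions of a fixed depth $j$ are non-overlapping. Number them $1,\ldots,m$ from left to right, and let $t_1,\ldots,t_m$ be their tops.

Let $d_i$ be a down-step that arrives at the lowest level of excursion $i$. Then $k_{d_i}=t_i-j+1$, so this step raises $a$ by at least $\eta2^{j-t_i-3}$. Between $d_i$ and $d_{i+1}$ the walk starts at $t_i-j$ and visits both $t_i$ and $t_{i+1}$. So there is an up-step $u_i$ with $d_i<u_i<d_{i+1}$ and $k_{u_i}=\max\{t_i,t_{i+1}\}-1$.

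For $1<i<m$ let $I_i:=[\tau_{u_{i-1}-1},\tau_{u_i}]$. The steps $u_{i-1}$ and $u_i$ cover an initial and a final part of $I_i$, each of length at least $2^{t_i-3}$. On the initial part $p$ has slope at most $a_{d_i-1}$, and on the final part at least $a_{d_i}$. On one of the two parts the slope of $p$ therefore differs from that of the chord over $I_i$ by at least $(a_{d_i}-a_{d_i-1})/2$ throughout. Hence
\[
\gap(I_i)\geq2^{t_i-3}\cdot\tfrac12\,\eta2^{j-t_i-3}=\eta2^{j-7}.
\]
The intervals $I_i$ with even $i$ are non-overlapping. Proposition~\ref{prop:N}(a) gives $m\leq2N(\eta2^{j-8})+2\leq4N(\eta2^{j-8})$. Summing over $j$ shows that there are at most $4\E(\eta/128)$ excursions.
\end{proof}

\begin{theorem}\label{thm:up2}
Let $q=2$, $0<\epsilon\leq\frac12$, and let Assumption~\ref{ass} hold. Algorithm~\ref{alg:walk} solves \eqref{P} to accuracy $\epsilon$, and its number of calls is at most
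\[
\kappa_1\,n\int_\epsilon^1N(\delta)\,\frac{d\delta}\delta+2.2\,V .
\]
\end{theorem}
\begin{proof}
Let $\bar w\in\Delta$ and let $\bar y\in\Gamma(\X)$ minimize $\bar w^Ty$. The corresponding point of $\Sigma$ lies between $(\tau_0,a_0)$ and $(\tau_L,a_L)$, hence between $(\tau_{l-1},a_{l-1})$ and $(\tau_l,a_l)$ for some $l$. Proposition~\ref{prop:scal}(c) applies to problem $l$ with $D\leq(A_l+B_l)^2\eta$. It gives $s(\Gamma(x^l),\bar w)\leq2^{-11}\eta+\frac{81}{128}\eta\leq\epsilon$. So \eqref{eq:inf} holds. The number of calls is bounded by Propositions~\ref{prop:warm}, \ref{prop:count} and~\ref{prop:N}(c), together with $\E(\epsilon)\geq\log_2(1/\epsilon)$.
\end{proof}

\subsection{Any Number of Objectives}

For general $q$ we fix $\lambda$ and let $v$ run through a grid. This is a variant of Dudley's construction of approximating polytopes \cite{dudley}.

\begin{theorem}\label{thm:upq}
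Let $q\geq2$, $0<\epsilon\leq1$, and let Assumption~\ref{ass} hold. A deterministic algorithm solves \eqref{P} to accuracy $\epsilon$ with at most $n(\kappa_2/\epsilon)^{(q-1)/2}+2.2\,V$ calls.
\end{theorem}
\begin{proof}
Let $\lambda:=q$, $\delta:=\epsilon/2$ and $U:=\{v\in c^\perp:\norm{v}_1\leq3q\}$. Tile $\R^q$ by closed cubes of side $\sqrt\delta$ with centers in $\sqrt\delta\,\Z^q$. Let $W$ be the set of centers of the cubes that meet $U$.

If $\sqrt\delta\,k\in W$, then $\norm{k}_1\leq3q/\sqrt\delta+q/2$ and $|c^Tk|\leq q/2$. The unit cubes around the vectors $(k_1,\ldots,k_{q-1})$ lie in an $\ell_1$-ball of radius $4q/\sqrt\delta$, and each such vector admits at most $q+1$ values of $k_q$. Thus
\[
\#W\leq(q+1)\frac{(8q/\sqrt\delta)^{q-1}}{(q-1)!}\leq(q+1)\,e^q\,(64/\delta)^{(q-1)/2}.
\]
Since $U$ is connected, the graph on $W$ that joins touching cubes is connected. A traversal of a spanning tree visits all of $W$ in at most $2\,\#W$ steps. We solve the problems (S$(q,v)$) in this order by Algorithm~\ref{alg:solve}.

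Consecutive centers satisfy $\norm{v-v'}^2\leq q\delta$. By Propositions~\ref{prop:scal}(c) and~\ref{prop:comp}, condition \eqref{eq:chain} holds with $\Lambda=55$. Proposition~\ref{prop:warm} gives the stated number of calls.

Let $\bar w\in\Delta$ and let $\bar y\in\Gamma(\X)$ minimize $\bar w^Ty$. Then $\bar v:=\Pi(\bar y-q\bar w)\in U$, so $\norm{v-\bar v}^2\leq q\delta/4$ for some $v\in W$. By Proposition~\ref{prop:scal}(c), the point $x$ computed for $v$ satisfies $s(\Gamma(x),\bar w)\leq\frac98\delta\leq\epsilon$.
\end{proof}

\section{Lower Bounds}\label{sec:low}

We now prescribe the upper image. The following scaling leaves room in $[0,1]^q$ for the values of non-optimal points.

\begin{definition}\label{def:adm}
A set $\Pp$ is \emph{admissible} if $\Pp=A+C$ for a nonempty compact convex set $A\subseteq[0,\frac12]^q$. Let $\mathcal F_n(\Pp)$ be the class of problems with $n$ variables, $\X=X$ and upper image exactly $\Pp$ that satisfy Assumption~\ref{ass}.

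Let ${\rm Comp}_n(\Pp,\epsilon)$ be the infimum of all $Q$ with the following property: some randomized algorithm solves every problem in $\mathcal F_n(\Pp)$, for every oracle, to accuracy $\epsilon$ with probability at least $\frac23$ and with at most $Q$ calls in expectation.
\end{definition}

The algorithm in this definition may depend on $\Pp$, and it may fail on all other problems.

\subsection{Trees of Caps}

Let $\Pp$ be admissible and $Y:=\Pp\cap[0,\frac34]^q$. This is a convex body with $Y+C=\Pp$. In a rooted tree, $d(\alpha)$ is the depth of the node $\alpha$, and $\alpha\preceq\beta$ means that $\alpha$ lies on the path from the root to $\beta$.

\begin{definition}\label{def:tree}
An \emph{$\epsilon$-tree} for $\Pp$ is a finite rooted tree with at least one edge, together with a set $Y_\alpha$ for each node $\alpha$ and a weight $w^\beta\in\Delta$ for each leaf $\beta$, such that the following hold.
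\begin{enumerate}[(a)]
\item The set of the root is $Y$. The sets of the children of $\alpha$ are disjoint subsets of $Y_\alpha$.
\item Each leaf $\beta$ satisfies $16^{d(\beta)+2}\epsilon\leq1$, and
\[
s(y,w^\beta)\geq16^{d(\beta)-d(\alpha)+2}\epsilon\qquad\text{for all }\alpha\preceq\beta\text{ and }y\in Y\setminus Y_\alpha.
\]
\end{enumerate}
The \emph{size} of the tree is the number of nodes other than the root.
\end{definition}

We hide $n-q$ signs at each of these nodes. Along one path the construction is a nested cube function as in \cite{NY}, and the reduction to guessing signs follows \cite{BGP}. Condition (b) allows us to use all paths at once without changing the upper image.

\begin{proposition}\label{prop:tree}
If $n>q$ and $\Pp$ has an $\epsilon$-tree of size $M$, then ${\rm Comp}_n(\Pp,\epsilon)\geq(n-q)M/6$.
\end{proposition}
\begin{proof}
\emph{The problems.} Let $X:=Y\times[-1,1]^{n-q}$, with points $x=(y,u)$. Choose $\sigma^\alpha\in\{-1,1\}^{n-q}$ independently and uniformly for the non-root nodes. Put $\xi^\alpha:=0$ for the root, and $\xi^\alpha:=\xi^{\alpha'}+4^{-d(\alpha)}\sigma^\alpha$ if $\alpha'$ is the parent of $\alpha$. For nodes $\alpha$ and leaves $\beta\succeq\alpha$ let
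\[
z_\alpha(u):=4^{d(\alpha)}\norm{u-\xi^\alpha}_\infty,\qquad H_{\alpha\beta}(u):=16^{d(\beta)-d(\alpha)+1}\epsilon\,\big(z_\alpha(u)-\tfrac12\big).
\]
Define $\Gamma(y,u):=y+F(y,u)\,c$, where
\begin{equation}\label{eq:F}
F(y,u):=\max\Big\{0,\ \max_{\alpha,\beta}\big(H_{\alpha\beta}(u)-s(y,w^\beta)\big)\Big\}.
\end{equation}
Here $\beta$ runs over the leaves and $\alpha\preceq\beta$ over the non-root nodes. The function $F$ is convex on $\R^n$.

Let $\alpha\prec\gamma\preceq\beta$. Since $\norm{\xi^\gamma-\xi^\alpha}_\infty\leq4^{-d(\alpha)}/3$, we have $z_\gamma\leq4^{d(\gamma)-d(\alpha)}(z_\alpha+\frac13)$. Hence $H_{\gamma\beta}\leq16^{d(\beta)-d(\alpha)+1}\epsilon\,(z_\alpha+\frac13)/4$. In particular,
\begin{equation}\label{eq:dom}
H_{\gamma\beta}\leq H_{\alpha\beta}\ \text{ if }z_\alpha\geq1,\qquad\quad H_{\gamma\beta}\leq\tfrac13\,16^{d(\beta)-d(\alpha)+1}\epsilon\ \text{ if }z_\alpha\leq1.
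\end{equation}
For the root we have $z_\alpha\leq1$ on $X$. So $F\leq\frac1{48}$ on $X$, and Assumption~\ref{ass} holds.

\emph{The upper image.} Fix $(y,u)\in X$. The nodes whose sets contain $y$ form a path from the root, which we call the path of $y$. We claim that in \eqref{eq:F} all terms $(\gamma,\beta)$ with $\gamma$ off this path can be omitted. Let $\alpha\prec\gamma$ be the last ancestor of $\gamma$ on the path. If $z_\alpha(u)\leq1$, the term is nonpositive by \eqref{eq:dom} and by Definition~\ref{def:tree}(b), applied to the child of $\alpha$ leading to $\beta$. Otherwise $\alpha$ is not the root, and by \eqref{eq:dom} the term is at most the term $(\alpha,\beta)$. This proves the claim.

Take $u=\xi^\gamma$ for the last node $\gamma$ on the path of $y$. Then $z_\alpha(u)\leq\frac13$ along the path, so $F(y,u)=0$. Thus $Y\subseteq\Gamma(X)\subseteq Y+C$, and the problem lies in $\mathcal F_n(\Pp)$ for every choice of the signs.

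\emph{A correct output determines all signs.} By \eqref{eq:inf}, for each leaf $\beta$ a returned point $(y,u)$ with the smallest value of $(w^\beta)^T\Gamma$ satisfies $s(y,w^\beta)+F(y,u)\leq\epsilon$. Hence $H_{\beta\beta}(u)\leq\epsilon$, and so $z_\beta(u)<1$. Two different choices of $(\sigma^\alpha)_{\alpha\preceq\beta}$ give points $\xi^\beta$ at $\ell_\infty$-distance at least $2\cdot4^{-d(\beta)}$. Therefore $u$ determines all signs on the path to $\beta$.

\emph{The oracle.} At $(y,u)\in X$ the oracle goes through the non-root nodes $\alpha$ on the path of $y$, in order of depth. Let $\alpha'$ be the parent of $\alpha$ and $b:=u-\xi^{\alpha'}$. The oracle inspects the signs $\sigma^\alpha_k$ in order of decreasing $|b_k|$. The whole procedure stops at the first \emph{mismatch} $\sigma^\alpha_k\neq\sgn b_k$, where $\sgn0:=1$. All ties are broken by a fixed rule. When $\alpha$ is reached, all signs of its ancestors have been inspected, so $b$ is known.

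At a mismatch, $|u_k-\xi^\alpha_k|=|b_k|+4^{-d(\alpha)}$, and no later coordinate gives a larger value. So $z_\alpha(u)\geq1$, and this norm is attained at an inspected coordinate. By \eqref{eq:dom} the nodes below $\alpha$ can be omitted in \eqref{eq:F}. With or without a mismatch, $F(y,u)$ is thus attained by an affine piece of $F$ that involves only inspected signs. The oracle uses the gradient of such a piece as the subgradient of $F$. Its answer is a function of the query and the inspected signs.

Given the past, the signs not yet inspected are independent and uniform. Each newly inspected sign is a mismatch with probability $\frac12$. Hence a call inspects at most two new signs in expectation, and an algorithm as in Definition~\ref{def:adm} inspects at most $2Q$. Let $\rho$ be the probability that all $(n-q)M$ signs are inspected. If some sign is not inspected, the output is correct with conditional probability at most $\frac12$. So $\frac23\leq\rho+\frac12(1-\rho)$, that is, $\rho\geq\frac13$. We conclude that $2Q\geq(n-q)M/3$.
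\end{proof}

\subsection{Two Objectives}

Let $q=2$, let $\Pp$ be admissible, and let $p$ be as in Section~\ref{sec:two}. The second derivative of $p$ is a measure $\mu$ of mass $2$ on $[-\frac14,\frac14]$. A \emph{dyadic interval} is a half-open interval obtained from $I_0:=[-\frac12,\frac12)$ by repeated bisection, including $I_0$ itself. As in the adaptive partitions of Birman and Solomjak \cite{BS}, we put
\[
m(I):=\mu(I)\,|I|,\qquad\B_\delta:=\{I\text{ dyadic}:m(I)\geq\delta\}.
\]
For $0<\delta\leq1$ the family $\B_\delta$ is finite and contains $I_0$ and the parents of its other members.

\begin{proposition}\label{prop:dyadic}
$\E(\epsilon)\leq24\,\#\B_\epsilon$ for $0<\epsilon\leq1$.
\end{proposition}
\begin{proof}
For $\delta\leq1$ let $\mathcal L_\delta$ consist of the halves of members of $\B_\delta$ that are not in $\B_\delta$. These intervals partition $I_0$. Let $\nu$ be the measure that equals $|L|\,\mu$ on each $L\in\mathcal L_\delta$. Every dyadic interval $I$ satisfies
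\begin{equation}\label{eq:nu}
\nu(I)\geq\min\{m(I),\delta/2\}.
\end{equation}
Indeed, if $I\notin\B_\delta$, then $I$ lies in some $L\in\mathcal L_\delta$, and $\nu(I)\geq m(I)$. Otherwise $I$ contains a minimal member $I'$ of $\B_\delta$, and $\nu(I')=m(I')/2\geq\delta/2$.

Let $[t,t']\subseteq[\tau_-,\tau_+]$ have gap $\delta$. The open interval $(t,t')$ is the disjoint union of the maximal dyadic intervals $I$ contained in it. Each point of such an $I$ is within $2|I|$ of $t$ or $t'$. The representation of the chord minus $p$ by Green's function gives
\[
\delta\leq\int_{(t,t')}\min\{\tau-t,\,t'-\tau\}\,d\mu(\tau)\leq2\sum_Im(I).
\]
So $\nu((t,t'))\geq\delta/2$ by \eqref{eq:nu}. Proposition~\ref{prop:N}(b) and $\nu(I_0)\geq\delta/2$ now yield
\[
N(\delta)\leq2+\frac2\delta\,\nu(I_0)\leq\frac6\delta\sum_{L\in\mathcal L_\delta}m(L).
\]
Sum this over $\delta=2^{-j}\in[\epsilon,1]$. At most $2\,\#\B_\epsilon$ intervals $L$ occur. Each occurs only for $\delta>m(L)$, so its terms $m(L)/\delta$ add up to at most $2$.
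\end{proof}

To obtain an $\epsilon$-tree we need intervals that stay away from the endpoints of all coarser cells. We use a randomly shifted grid, following Nazarov, Treil and Volberg \cite{NTV}.

\begin{proposition}\label{prop:shift}
If $\epsilon\leq2^{-12}$, then $\Pp$ has an $\epsilon$-tree of size at least $2^{-18}\,\#\B_{64\epsilon}$.
\end{proposition}
\begin{proof}
For $I\in\B_{64\epsilon}$ let $\tau_I$ be the midpoint, and let $J(I)$ be the largest integer $J$ with $|I|\leq256^{-J-1}$. We discard the fewer than $2^{16}$ intervals with $J(I)<1$. Choose $w^I\in\Delta$ such that $a(w^I)$ is the mean of the left derivatives of $p$ at the two endpoints of $I$. These derivatives differ by $\mu(I)$. Hence
\begin{equation}\label{eq:slack}
s(y,w^I)\geq\tfrac12\,\mu(I)\dist(\tau(y),I)\qquad\text{for }y\in\Pp.
\end{equation}
Let $\theta$ be uniform in $[0,1)$. The grid $\theta+256^{-j}\Z$ divides $\R$ into half-open \emph{cells of level $j$}. Call $I$ \emph{good} if, with $J=J(I)$,
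\[
\dist(\tau_I,\ \theta+256^{-j}\Z)\geq16^{J-j+1}\,256^{-J-1}\qquad\text{for }1\leq j\leq J.
\]
This fails with probability at most $\sum_{j=1}^J2\cdot16^{-(J-j+1)}<\frac2{15}$. Fix $\theta$ such that at least half of the remaining intervals are good.

The nodes of depth $j\geq1$ are the cells $\alpha$ of level $j$ that contain $\tau_I$ for a good $I$ with $J(I)\geq j$. They are ordered by inclusion below a common root, and $Y_\alpha:=\{y\in Y:\tau(y)\in\alpha\}$. Then Definition~\ref{def:tree}(a) holds.

A leaf $\beta$ of depth $J$ contains $\tau_I$ for a good $I$ with $J(I)=J$. We set $w^\beta:=w^I$. Since $|I|\geq32\epsilon$, we have $16^{J+2}\epsilon\leq256^{J+1}\epsilon\leq1$. Let $\alpha\preceq\beta$ have depth $j\geq1$ and let $y\in Y\setminus Y_\alpha$. Then $|\tau(y)-\tau_I|\geq16^{J-j+1}|I|$, so $\dist(\tau(y),I)\geq\frac12\,16^{J-j+1}|I|$. By \eqref{eq:slack},
\[
s(y,w^\beta)\geq\tfrac14\,m(I)\,16^{J-j+1}\geq16^{J-j+2}\epsilon .
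\]
This is Definition~\ref{def:tree}(b).

A cell of level $j$ contains fewer than $2^{16}$ midpoints of dyadic intervals with $J(I)=j$. So there are at least $2^{-17}\,\#\B_{64\epsilon}-1$ non-root nodes. The tree with one edge and both sets equal to $Y$ is also an $\epsilon$-tree, as $16^3\epsilon\leq1$. The larger of the two trees has the stated size.
\end{proof}

\begin{theorem}\label{thm:low2}
Let $q=2$, $n\geq3$ and $0<\epsilon\leq2^{-12}$. For every admissible upper image $\Pp$,
\[
\kappa_3\,n\int_\epsilon^1N(\delta)\,\frac{d\delta}\delta\ \leq\ {\rm Comp}_n(\Pp,\epsilon)\ \leq\ \kappa_1\,n\int_\epsilon^1N(\delta)\,\frac{d\delta}\delta .
\]
The upper bound is attained for all $\Pp$ by Algorithm~\ref{alg:walk}, which is deterministic and does not depend on $\Pp$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:up2} with $V=0$. Propositions~\ref{prop:tree}, \ref{prop:shift}, \ref{prop:dyadic} and~\ref{prop:N}(c) give
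\[
{\rm Comp}_n(\Pp,\epsilon)\geq\frac{n-2}6\cdot2^{-18}\cdot\frac{\E(64\epsilon)}{24}\geq\frac n{18}\cdot2^{-18}\cdot\frac{8^{-6}\,\E(\epsilon)}{24},
\]
and $\E(\epsilon)$ agrees with the integral up to absolute factors.
\end{proof}

\subsection{Any Number of Objectives}

\begin{theorem}\label{thm:lowq}
Let $n>q\geq2$ and $0<\epsilon\leq2^{-12}$.
\begin{enumerate}[(a)]
\item With the supremum taken over all admissible $\Pp\subseteq\R^q$,
\[
n(\kappa_4/\epsilon)^{(q-1)/2}\leq\sup_\Pp{\rm Comp}_n(\Pp,\epsilon)\leq n(\kappa_2/\epsilon)^{(q-1)/2}.
\]
\item If $\Pp$ is admissible and $\phi$ is strongly concave on a nonempty, relatively open convex subset of $\Delta$, then ${\rm Comp}_n(\Pp,\epsilon)=\Theta(n\epsilon^{-(q-1)/2})$, with constants depending only on $\Pp$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upq}. Suppose that $w^1,\ldots,w^M\in\Delta$ satisfy
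\begin{equation}\label{eq:sep}
s(y,w^i)+s(y,w^j)\geq512\epsilon\qquad\text{for all }y\in\Pp,\ i\neq j.
\end{equation}
Then the sets $\{y\in Y:s(y,w^i)<256\epsilon\}$ are disjoint. They define an $\epsilon$-tree of depth one and size $M$, to which Proposition~\ref{prop:tree} applies.

(b) The left-hand side of \eqref{eq:sep} is at least $2\phi(\frac{w^i+w^j}2)-\phi(w^i)-\phi(w^j)$. On the given subset this is at least a positive constant times $\norm{w^i-w^j}^2$. So a grid with spacing of order $\sqrt\epsilon$ satisfies \eqref{eq:sep}.

(a) Let $r:=q-1$. For $t\in[0,1]^r$ put
\[
y(t):=\frac18\Big(\frac{\norm{t}^2}r+2\Big)c-\frac14\binom t0\in[0,\tfrac12]^q,\qquad w(t):=\binom{t/r}{1-\norm{t}_1/r}\in\Delta,
\]
and let $\Pp:=\conv y([0,1]^r)+C$. A direct computation gives $s(y(t),w(t'))=\norm{t-t'}^2/(8r)$. Therefore $s(y,w(t'))+s(y,w(t''))\geq\norm{t'-t''}^2/(16r)$ holds for all $y=y(t)$, and hence on $\Pp$. Take a maximal subset of $[0,1]^r$ with mutual distances at least $R:=(2^{13}r\epsilon)^{1/2}$. Its weights satisfy \eqref{eq:sep}. The balls of radius $R$ around its points cover the cube, and each has volume at most $(2\pi eR^2/r)^{r/2}$. So $M\geq(2^{14}\pi e\,\epsilon)^{-r/2}$. Finally, $n-q\geq n/(q+1)\geq3^{-r}n$.
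\end{proof}

\subsection{Remarks}\label{sec:rem}

1. Both algorithms also solve the geometric dual problem, with no further calls. Let $\bar\phi(w):=\min_{x\in\bar\X}w^T\Gamma(x)$, so that $\phi\leq\bar\phi\leq\phi+\epsilon$. Let $w^i$ be the weights of the vertices of the hypograph of $\bar\phi$ over $\Delta$. Each $w\in\Delta$ is a convex combination $\sum_i\theta_iw^i$ with $\phi(w)\leq\sum_i\theta_i\bar\phi(w^i)\leq\sum_i\theta_i\phi(w^i)+\epsilon$. So the $w^i$ form a finite $\epsilon$-solution of the dual problem in the sense of \cite{LRU}. Also, by Proposition~\ref{prop:scal}(b), no returned point can be improved by more than $\epsilon$ in all objectives at once.

2. For deterministic algorithms that are correct on all problems, the lower bounds persist if only an $\epsilon$-approximation of $\phi$ is required. Suppose that in the proof of Proposition~\ref{prop:tree} a sign at a node $\alpha$ is not inspected. Let $F'$ arise from $F$ by flipping it. Then $\max\{F,F'\}$ is consistent with all answers. For a leaf $\beta\succeq\alpha$, it raises $\phi(w^\beta)$ by at least $8\epsilon$, because one of the two values of $z_\beta(u)$ is at least $1$. Hence all signs must be inspected.

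3. Every closed, solid and pointed convex cone in $\R^2$, with any interior direction $c$, is mapped to our setting by a linear change of the objectives. For a solid pointed polyhedral cone in $\R^q$, triangulate the dual cone and normalize the generators $z$ by $c^Tz=1$. Apply Theorem~\ref{thm:upq}, after scaling, to the objectives $z^T\Gamma$ of each simplicial cone. The union of the outputs satisfies the analogue of \eqref{eq:inf}.

4. We make no claim on arithmetic cost. Algorithm~\ref{alg:solve} uses exact centroids, as does the classical scalar method. The order of ${\rm Comp}_n(\Pp,\epsilon)$ for an arbitrary front with $q\geq3$ remains open.

\section{Examples}\label{sec:ex}

In all examples $q=2$ and $n\geq3$, and the front is scaled to be admissible.

\begin{example}
Let $\Pp$ be polyhedral with $k$ vertices. Then $N(\delta)\leq k$, with equality for small $\delta$. For all sufficiently small $\epsilon$, the complexity is $nk\log(1/\epsilon)$ up to absolute factors. Computing each vertex from scratch is optimal here, even if the vertices are known.
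\end{example}

\begin{example}
Let the front be a quarter of a circle, as in the first example of \cite{LRU}. By Proposition~\ref{prop:N}, $N(\delta)=\Theta(\delta^{-1/2})$, and the complexity is $\Theta(n\epsilon^{-1/2})$. Solving $N(\epsilon)$ scalar problems separately by the center of gravity method gives the larger bound $O(n\epsilon^{-1/2}\log(1/\epsilon))$.
\end{example}

\begin{example}
Let $\mu$ have mass $2^{1-i}$ at $\tau=2^{-i-2}$ for $i\geq1$. The $i$th corner has a neighborhood with gap of order $4^{-i}$, and these neighborhoods can be chosen disjoint. The interval $[0,2^{-i-2}]$ has gap $O(4^{-i})$. Hence $N(\delta)=\Theta(\log(1/\delta))$ as $\delta\to0$, and the complexity is $\Theta(n\log^2(1/\epsilon))$.
\end{example}

\end{document}
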